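\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Cov}{\mathcal N}
\newcommand{\Orb}{\mathcal O}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Symmetry determines the number of cutting planes for the Gromov-Wasserstein problem on random point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many iterations the cutting plane algorithm of Ryner, Kronqvist and Karlsson needs to match two samples of the same shape. The algorithm solves the Gromov-Wasserstein problem globally, at the cost of one linear assignment problem per iteration, and it has been observed to slow down on shapes that can be rotated. We consider two independent samples of $n$ points from a smooth positive density on a compact planar domain or surface. We show that, with high probability, the algorithm finds and certifies the exact optimum after $n^{k/2}$ iterations, up to logarithmic factors in both directions, where $k$ is the dimension of the symmetry group of the density. Thus an ellipse takes polylogarithmically many iterations, a disc takes about $n^{1/2}$, and a sphere about $n^{3/2}$. We obtain the count for every tolerance, and we prove that on the disc no other choice of cutting planes has a better exponent.
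\end{abstract}

\section{Introduction}

Shapes in imaging and structural biology are often given as unlabeled point clouds in unknown positions. The Gromov-Wasserstein problem \cite{memoli,peyre} compares two such clouds through their pairwise distances. It is a nonconvex problem, and symmetric shapes are troublesome because they have many assignments of almost the same quality.

For squared Euclidean distances in $\R^\ell$, Ryner, Kronqvist and Karlsson \cite{rkk} reduced the problem to concave minimization over a polytope in dimension $\ell^2+1$ and solved it by cutting planes. They proved convergence without a rate. In their experiments the gap between the upper and lower bounds eventually closes completely, and shapes that admit only reflections are easier than shapes that admit rotations. This suggests a question: how many cutting planes does a symmetry cost?

The known rates do not answer it. Soubrier et al.\ \cite{soubrier} choose the cuts differently and reach additive error $\epsilon$ in $O(\epsilon^{-\ell^2})$ iterations. Two samples of $n$ points from one surface have an optimal value of order at most $\log n/n$, so for planar clouds this bound is about $n^4$ before the tolerance is as small as the value itself. It gives nothing for $\epsilon=0$. For the related problem of rigid registration, Dym and Kovalsky \cite{dym} prove linear convergence of a branch and bound method, with constants that depend on the instance. Bhattacharjee, Campbell and Shome \cite{rubix} solve planar registration exactly with $O(n^2)$ assignment problems, by an argument that does not cover the polytope of \cite{rkk}. Kelner and Nikolova \cite{kelner} give polynomial smoothed bounds for low-rank concave minimization when the objective is randomly perturbed.

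In this paper we show that, for two samples from a surface whose symmetry group has dimension $k$, the number of iterations is
\[
\min(n,1/\epsilon)^{k/2}
\]
up to powers of $\log n$, for all tolerances $0\le\epsilon\le1$. To our knowledge, this is the first two-sided iteration bound for a global Gromov-Wasserstein method. The difficult range is $\epsilon<1/n$. There the algorithm sees only sampling noise, and a general packing argument gives bounds that diverge as $\epsilon\to0$. We prove that the noise breaks the symmetry just enough to keep the work the same at every finer scale.

The contributions are the following.
\begin{itemize}
\item For arbitrary clouds, we bound the number of iterations, including exact termination, by covering numbers of the nearly optimal assignments.
\item For sampled clouds, we bound these covering numbers down to the scale at which only the optimal assignment remains. If the symmetry group is finite, the exact problem costs only polylogarithmically many linear assignments.
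\item We prove a matching lower bound on the number of iterations.
\item We show that every certifying polytope has about $n^{k/2}$ extreme points or more, and that for a disc it has about $n^{1/2}$ constraints or more, however the cuts are chosen.
\end{itemize}

Section~\ref{sec:problem} recalls the problem and the algorithm, and Section~\ref{sec:cuts} relates the iterations to the nearly optimal assignments. Section~\ref{sec:model} introduces the sampling model. The main result, Theorem~\ref{thm:main}, is proved in Section~\ref{sec:count} and applied to examples in Section~\ref{sec:examples}.

\section{The Gromov-Wasserstein problem and its cutting planes}\label{sec:problem}

Let $x_1,\dots,x_n$ and $y_1,\dots,y_n$ be points in $\R^\ell$ with means $\bar x$ and $\bar y$. We minimize
\[
E(\pi)=\frac1{8n^2}\sum_{i,j}\big(|x_i-x_j|^2-|y_{\pi(i)}-y_{\pi(j)}|^2\big)^2
\]
over permutations $\pi$. This is the objective of \cite{rkk} divided by $4n^2$. Matrices carry the Frobenius norm and inner product. Put
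\[
W_\pi=\frac1n\sum_i x_iy_{\pi(i)}^T,\qquad w_\pi=\frac1n\sum_iL(x_i,y_{\pi(i)}),
\]
where $L(x,y)=\frac12|x|^2|y|^2-|x|^2\,\bar y\cdot y-|y|^2\,\bar x\cdot x$. Expanding the square gives \cite[Proposition 1]{rkk}
\[
E(\pi)=\Phi(W_\pi,w_\pi),\qquad \Phi(W,w)=c_0-\|W\|^2-w,
\]
with $c_0$ independent of $\pi$. The problem is therefore to minimize the concave function $\Phi$ over the convex hull $\F$ of the points $(W_\pi,w_\pi)$. Algorithm~\ref{alg} does this by outer approximation. Ties may be broken arbitrarily, and $N(\epsilon)$ denotes the number of iterations.

\begin{algorithm}[ht]
\caption{The cutting plane algorithm of \cite{rkk}, with tolerance $\epsilon\ge0$}\label{alg}
\begin{algorithmic}
\State $P_1\gets$ the bounding box of $\F$
\For{$j=1,2,\dots$}
\State $p_j=(A_j,w_j)\gets$ a minimizer of $\Phi$ over $P_j$
\State $\pi_j\gets$ a maximizer of $2\langle A_j,W_\pi\rangle+w_\pi$, with value $\beta_j$ \hfill (Assignment)
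\State stop if $\min_{i\le j}E(\pi_i)-\Phi(p_j)\le\epsilon$
\State $P_{j+1}\gets P_j\cap\{2\langle A_j,W\rangle+w\le\beta_j\}$ \hfill (Cut at $A_j$)
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Cutting planes and nearly optimal assignments}\label{sec:cuts}

Fix an optimal permutation $\pi^*$, with value $E^*$ and matrix $W^*=W_{\pi^*}$. Define
\begin{gather*}
\Delta(\pi)=E(\pi)-E^*,\qquad e(W,w)=E^*-\Phi(W,w),\\
\rho(A)^2=\min_\pi\big(\|A-W_\pi\|^2+\Delta(\pi)\big).
\end{gather*}
Up to normalization, $\rho^2$ is the variational objective of Zhang et al.\ \cite{zhang}. The number $e_j=e(p_j)$ is the maximum of $e$ on $P_j$, and $e_j\ge0$ since $P_j\supset\F$.

\begin{prop}\label{prop:balls}
(a) The permutation $\pi_j$ attains the minimum in $\rho(A_j)$, and the cut at $A_j$ is the constraint $\|W-A_j\|^2\ge\rho(A_j)^2+e(W,w)$.

(b) Let $p=(A,a)$ belong to a polytope $P$. There is an extreme point $p'$ of $P$ such that $e(W,w)\ge e(p)+\|W-A\|^2$ on the segment from $p$ to $p'$.
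\end{prop}

\begin{proof}
The function $e(W,w)-\|W-A\|^2$ differs from $2\langle A,W\rangle+w$ by a constant, and its maximum on $\F$ is $-\rho(A)^2$. This gives (a). For (b), let $p'$ be an extreme point that maximizes this affine function on $P$.
\end{proof}

In particular,
\begin{equation}\label{eq:sep}
\|A_j-A_i\|^2\ge\rho(A_i)^2+e_j\qquad(i<j).
\end{equation}
Let $\Cov(s)$ be the least number of balls of radius $s$ that cover $\{W_\pi:\Delta(\pi)\le s^2\}$. The first part of the next proof is a packing argument familiar from Lipschitz optimization \cite{hansen,munos}. The second part handles exact termination.

\begin{prop}\label{prop:packing}
Let $s_0\le1$ be a power of two. Assume that $s_0^2\le\epsilon$, or that $\pi^*$ is the only permutation with $\Delta\le s_0^2$. Then
\[
N(\epsilon)\le C\sum_{s=s_0,2s_0,\dots,1}\Cov(s)+C\big(\log_2(2/s_0)\big)^C,
\]
where $C$ depends only on $\ell$ and on a bound for the diameter of $\{W_\pi\}$.
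\end{prop}

\begin{proof}
We count the iterations at which the algorithm does not stop. For these, the right side of \eqref{eq:sep} is at least $\Delta(\pi_i)+e_j>\epsilon$.

The matrices $A_j$ with $\rho(A_j)>1$ are $1$-separated in a bounded box, so there are at most $C$ of them. Those with $s/2<\rho(A_j)\le s$ are $s/2$-separated and lie within $s$ of $\{W_\pi:\Delta(\pi)\le s^2\}$, so there are at most $C\Cov(s)$ of them. It remains to count the \emph{inner} iterations, those with $\rho(A_j)\le s_0$. If $s_0^2\le\epsilon$, they are $s_0$-separated and number at most $C\Cov(s_0)$.

In the other case put $a_j=A_j-W^*$. An inner iteration has $\rho(A_j)=\|a_j\|$, so for inner $i<j$ the inequality \eqref{eq:sep} reads
\[
\|a_j\|^2\ge2\langle a_i,a_j\rangle+e_j .
\]
The $A_j$ are distinct, so $a_j=0$ at most once. Partition the nonzero matrices into $C$ cones, within each of which all angles are at most $30^\circ$. For inner $i<j$ in the same cone we get $\|a_j\|\ge\sqrt3\|a_i\|$ and $e_j\le\|a_j\|^2$.

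Let $T$ be the second inner iteration in some cone, and let $m$ be the total number of inner iterations before $T$. If $j\ge T$ is inner and in this cone, then $p_j\in P_T$. Proposition~\ref{prop:balls}(b) gives an extreme point $p'=(W',w')$ of $P_T$ with
\[
\|W'-A_j\|^2\le e(p')\le e_T\le\|a_T\|^2\le s_0^2 .
\]
Since the norms $\|a_j\|$ start at $\|a_T\|$ and grow by factors of at least $\sqrt3$, one extreme point serves at most three indices $j$.

Suppose that the cut of a non-inner iteration $i$ is active at such a $p'$. Then $\|W'-A_i\|\le\rho(A_i)+s_0$ and $\|W'-W^*\|\le2s_0$, whence
\[
s_0<\rho(A_i)\le\|a_i\|\le4\rho(A_i).
\]
By \eqref{eq:sep}, at most $C$ indices $i$ with this property have $\|a_i\|$ in a given dyadic interval. So there are at most $C\log_2(2/s_0)$ in all. An extreme point is determined by $\ell^2+1$ active constraints. Hence the cone contains at most $C(m+\log_2(2/s_0))^{\ell^2+1}$ inner iterations.

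Order the cones by their times $T$. For each cone, $m$ is at most $C$ plus the number of inner iterations in the earlier cones. Induction over the bounded number of cones completes the proof.
\end{proof}

\section{Point clouds sampled from a surface}\label{sec:model}

Let $S\subset\R^\ell$ be a compact connected smooth two-dimensional submanifold, possibly with smooth boundary, that lies in no affine hyperplane. For $\ell=2$ this is a planar domain. Let $\mu$ be a probability measure on $S$ with a smooth positive density. We place the origin at its mean, and write $\Sigma$ for its covariance matrix, which is invertible. The symmetry group is
\[
G=\{g\in O(\ell):g\mu=\mu\},\qquad k=\dim G,
\]
and $\mathfrak g$ is its Lie algebra. From now on all $x_i$ and $y_j$ are independent with law $\mu$, and $\mu_n,\nu_n$ are the two empirical measures.

Positive constants $c,C$ depend only on $\mu$, and $n$ is large. We write $a\lesssim b$ or $a=\tO(b)$ if $|a|\le(\log n)^Cb$. An event has \emph{high probability} if its probability tends to one. Put
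\[
h=n^{-1/2},\qquad r_n=h\log n .
\]
For $n$-tuples of vectors we use $\langle\xi,\eta\rangle_n=\frac1n\sum_i\xi_i\cdot\eta_i$ and the associated norm. In this notation a vector field $f$ stands for $(f(x_i))_i$, and $y_\pi$ stands for $(y_{\pi(i)})_i$.

The quadratic Wasserstein distance $d_W$ satisfies
\begin{equation}\label{eq:akt}
\Ex\, d_W(\mu_n,\mu)^2\le C\,\frac{\log n}n .
\end{equation}
This estimate goes back to \cite{akt}, and is proved in \cite{ast} for the normalized volume of a closed connected Riemannian surface. To reduce to that case, choose a collar of $\partial S$ in which $\mu$ is a product with Lebesgue measure. Glue two copies of $S$ along the boundary, and choose a metric whose volume is the doubled measure. The folding map onto $S$ is Lipschitz, which gives \eqref{eq:akt}. Thus, with high probability,
\begin{equation}\label{eq:event}
d_W(\mu_n,\mu)+d_W(\nu_n,\mu)\le r_n .
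\end{equation}

For each $\pi$, let $g_\pi\in G$ minimize $\|gy_\pi-x\|_n$, and put $\xi^\pi=g_\pi y_\pi-x$. Since the elements of $\mathfrak g$ are skew, the first order condition is
\begin{equation}\label{eq:first}
\langle\Omega x,\xi^\pi\rangle_n=0\qquad(\Omega\in\mathfrak g).
\end{equation}
For any $g\in G$ and $\xi=gy_\pi-x$, with $\Sigma_x=\frac1n\sum_ix_ix_i^T$, we also have
\begin{equation}\label{eq:W}
E(\pi)\le C\|\xi\|_n^2,\qquad W_\pi=\Big(\Sigma_x+\frac1n\sum_ix_i\xi_i^T\Big)g .
\end{equation}

\begin{prop}\label{prop:coarse}
Assume \eqref{eq:event}.

(a) For each $g\in G$ there is a $\pi$ with $\|gy_\pi-x\|_n\le r_n$. It satisfies $E(\pi)\le Cr_n^2$ and $\|W_\pi-\Sigma g\|\le Cr_n$.

(b) Every $\pi$ satisfies $\|\xi^\pi\|_n+\|W_\pi-\Sigma g_\pi\|\le C(\Delta(\pi)^{1/2}+r_n)$.

(c) If $\Delta(\pi)\le h^4$, then $\max_i|\xi_i^\pi|\le Cn^{-1/10}$.
\end{prop}

\begin{proof}
Part (a) follows from $d_W(\mu_n,g\nu_n)\le r_n$ and \eqref{eq:W}.

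For (b) we use \cite[Lemma 5.4]{tu}: for $U,V\in\R^{\ell\times n}$ with $U$ of rank $\ell$,
\[
\min_{R\in O(\ell)}\|U-RV\|^2\le\frac{\|U^TU-V^TV\|^2}{2(\sqrt2-1)\lambda_{\min}(UU^T)} .
\]
Let $U$ and $V$ have columns $x_i-\bar x$ and $y_{\pi(i)}-\bar y$. Double centering of the distance matrices bounds the numerator by $2n^2E(\pi)$, and the denominator is at least $cn$. Put $t=\Delta(\pi)^{1/2}+r_n$. Since $E^*\le Cr_n^2$, we obtain an $R\in O(\ell)$ with $\|Ry_\pi-x\|_n\le Ct$. Hence $d_W(R\mu,\mu)\le Ct$.

The stabilizers in $O(\ell)$ of the moments of $\mu$ of degree at most $d$ form a decreasing sequence of compact Lie groups, so they equal $G$ for some $d$. These moments of $R\mu$ then give a smooth embedding of $O(\ell)/G$. They are Lipschitz with respect to $d_W$, and so $\operatorname{dist}(R,G)\le Cd_W(R\mu,\mu)\le Ct$. With \eqref{eq:W} this proves (b).

For (c), concavity gives, for any $\pi'$,
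\[
E(\pi')-E(\pi)\le-2\langle W_\pi,W_{\pi'}-W_\pi\rangle-(w_{\pi'}-w_\pi).
\]
The right side is the change in the mean of the cost $-2x^TW_\pi y-L(x,y)$. Write $z=g_\pi y$. By (b), up to functions of one variable and a uniform error $O(r_n)$, this cost equals
\[
(x-z)^T\Sigma(x-z)+\tfrac14(|x|^2-|z|^2)^2,
\]
which lies between $c|x-z|^2$ and $C|x-z|^2$.

Put $z_j=g_\pi y_{\pi(j)}$ and $m=\lceil n^{1/5}\rceil$, and fix $i$. Since $m^4r_n^2\to0$, the bound \eqref{eq:event} puts at least $cn/m^2$ points $x_j$ in each ball of radius $1/m$ centered on $S$. By (b), only $\tO(m^2)$ indices have $|\xi_j^\pi|>1/m$. Following a path in $S$, we can therefore pick distinct indices $i_1,\dots,i_m\ne i$ with $|\xi^\pi_{i_a}|\le1/m$ such that consecutive points of $x_i,x_{i_1},\dots,x_{i_m},z_i$ are within $C/m$. Let $\pi'$ rematch $x_i,x_{i_1},\dots,x_{i_m}$ to $z_{i_1},\dots,z_{i_m},z_i$. Then
\[
-nh^4\le n\big(E(\pi')-E(\pi)\big)\le C/m+Cmr_n-c|\xi_i^\pi|^2,
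\]
which gives (c).
\end{proof}

\section{An iteration count utilizing the symmetry group}\label{sec:count}

Proposition~\ref{prop:coarse} gives $\Cov(s)\lesssim s^{-k}$ for $s\ge h$. Our aim is to show that $\Cov(s)\lesssim h^{-k}$ for smaller $s$. We first prove that the costs of nearly optimal assignments react in almost the same way when the points are moved. We then recover the matrices $W_\pi$ from these reactions.

\subsection{Moving the points}

Put $b_i(\pi)=-\frac n2\nabla_{x_i}E(\pi)$. Let $g\in G$ and $\xi=gy_\pi-x$, and write $x_{ij}=x_i-x_j$ and $\xi_{ij}=\xi_i-\xi_j$. Differentiation gives
\begin{equation}\label{eq:b}
b_i(\pi)=\frac1n\sum_j\Big(x_{ij}\cdot\xi_{ij}+\tfrac12|\xi_{ij}|^2\Big)x_{ij}.
\end{equation}
Let $\Pi(x)$ be the orthogonal projection onto the tangent plane of $S$ at $x$. A smooth vector field on $S$ is \emph{admissible} if it is tangent to $S$ and, along the boundary, to $\partial S$.

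The next proof uses two motions. Moving one point is the idea behind isolation lemmas \cite{mvv,beier}. Moving all points by about $n^{-1/2}$ was used by Chatterjee \cite{chatterjee} to bound fluctuations from below.

\begin{prop}\label{prop:move}
Fix a deterministic family of $\tO(1)$ admissible fields with $C^2$ norms $\tO(1)$. With high probability, for every $v$ in the family, every $s\in[n^{-5},h]$, and every $\pi$ with $\Delta(\pi)\le s^2$,
\[
|\langle v,b(\pi)-b(\pi^*)\rangle_n|\lesssim s,\qquad
\|\Pi(b(\pi)-b(\pi^*))\|_n\lesssim s/h .
\]
\end{prop}

\begin{proof}
Let the points $x_i$ depend smoothly on a parameter $t$, giving costs $E_t(\pi)$ with $|\partial_t^2E_t(\pi)|\le\kappa$. Put $F(t)=\min_\pi E_t(\pi)$. Let $D$ be the largest difference between the slopes $\partial_tE_t|_{t=0}$ of two permutations with $\Delta\le s^2$. For $\tau>0$,
\begin{equation}\label{eq:second}
(\tau D-2s^2)_+\le\kappa\tau^2+2F(0)-F(\tau)-F(-\tau).
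\end{equation}
Indeed, bound $F(\tau)$ using the permutation with the smaller slope, and $F(-\tau)$ using the other one. Using $\pi^*$ for both shows that the right side is nonnegative.

First move all $x_i$ by the flow of $v$, for $|t|\le h$. The slope is $-2\langle v,b(\pi)\rangle_n$, and $\kappa\lesssim1$. The flow preserves $S$. The moved points $x_i(t)$ are independent with a law $J_t\mu$, where the first two $t$-derivatives of $\log J_t$ are $\tO(1)$. Differentiating the joint density gives
\[
\frac{d^2}{dt^2}\Ex F(t)=\Ex[F(t)Z],\quad
Z=\Big(\sum_i(\partial_t\log J_t)(x_i(t))\Big)^2+\sum_i(\partial_t^2\log J_t)(x_i(t)).
\]
The terms of the first sum have mean zero. By Hoeffding's inequality, $|Z|\lesssim n$ except with probability $n^{-10}$, and always $|Z|\lesssim n^2$. Moreover $0\le F(t)\le C$, and $\Ex F(t)\lesssim1/n$ by \eqref{eq:akt} and \eqref{eq:W}. The second derivative of $\Ex F$ is therefore $\tO(1)$. Taking $\tau=s$ in \eqref{eq:second} gives $\Ex D\lesssim s$.

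Next move only $x_i$. Extend $S$ slightly across its boundary, and choose finitely many charts defined on $[-2,2]^2$ such that the images of $[-1,1]^2$ cover $S$. Move $x_i$ along a coordinate line of one chart, and set $D=0$ when $x_i$ is outside the image of $[-1,1]^2$. Now $\kappa=C/n$, and $F$ is $C/n$-Lipschitz in the coordinate. Hence for $\tau\le1$,
\[
\int_{-1}^1\big(2F(t)-F(t+\tau)-F(t-\tau)\big)\,dt\le C\tau^2/n .
\]
The right side of \eqref{eq:second} is nonnegative at every position of $x_i$, and $x_i$ has a bounded density. So $\Ex(\tau D-2s^2)_+\le C\tau^2/n$. With $\tau=4s^2/a$ this yields
\[
\mathbb P(D>a)\le Cs^2/(na^2)\qquad(a\ge4s^2).
\]
As $D\le C$, integration gives $\Ex D^2\lesssim s^2/n$. Summing over charts and coordinates, and averaging over $i$, we find
\[
\Ex\max_{\Delta(\pi)\le s^2}\|\Pi(b(\pi)-b(\pi^*))\|_n^2\lesssim ns^2 .
\]

Both claims follow from Markov's inequality and a union bound over the family and the $O(\log n)$ values $s=2^{-j}h$.
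\end{proof}

\subsection{From derivatives to correlations}

The limit of the linear part of \eqref{eq:b} is the self-adjoint operator
\[
(H\zeta)(x)=\int(x-x')(x-x')^T\big(\zeta(x)-\zeta(x')\big)\,d\mu(x')=M(x)\zeta(x)-(K\zeta)(x)
\]
on $L^2(\mu;\R^\ell)$. Here $M(x)=xx^T+\Sigma$, and $K$ is a bounded operator into the finite-dimensional space $\mathcal Q$ of polynomial fields of degree at most two. Let $B(x)$ be $\Pi(x)$ followed by the inverse of $\Pi(x)M(x)$ on the tangent plane. Then $B=B\Pi$, $\Pi MB=\Pi$ and $BM\Pi=\Pi$.

\begin{prop}\label{prop:decomp}
Every smooth $f:S\to\R^\ell$ can be written as $f=Hv+\nabla u+\Omega x$, with $v$ admissible, $u\in C_c^\infty(\R^\ell)$ and $\Omega\in\mathfrak g$.
\end{prop}

\begin{proof}
Let $\mathcal Y$ be the linear space of fields of this form. We first show that for each smooth $f$ there is a $q\in\mathcal Q$ with
\begin{equation}\label{eq:modQ}
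f-q\in\mathcal Y,\qquad\|q\|_{L^2}\le C\|f\|_{L^2}.
\end{equation}
If $S$ has no boundary, put $u_0=0$. Otherwise let $t$ be the distance to $\partial S$ in $S$, put $\mathbf n=\nabla_St$ near the boundary, and set
\[
u_0=\frac{\mathbf n^TBf}{\mathbf n^TB\mathbf n}\;t\,\chi(t/\omega),
\]
where $\chi$ is a cutoff equal to one near zero. Then $v=B(f-\nabla_Su_0)$ is admissible. As $\omega\to0$ we have $\nabla_Su_0\to0$ in $L^2$, so we may arrange that $\|v\|_{L^2}\le C\|f\|_{L^2}$. The field $f-Mv-\nabla_Su_0$ is normal to $S$. Extend $u_0$ to a function $u$ with this normal derivative. Then $f=Mv+\nabla u$, and \eqref{eq:modQ} holds with $q=Kv$.

Next we show that $\mathcal Y$ is dense in $L^2$. Let $\zeta\perp\mathcal Y$. Constant fields and smooth normal fields are gradients, so $\zeta$ has mean zero and is tangent to $S$. Admissible fields are dense among tangent fields, and therefore
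\[
0=\langle\zeta,H\zeta\rangle=\frac12\iint\big((x-x')\cdot(\zeta(x)-\zeta(x'))\big)^2\,d\mu\,d\mu .
\]
Thus $(x-x')\cdot(\zeta(x)-\zeta(x'))=0$ almost everywhere. Integrating in $x'$ shows that $x\cdot\zeta(x)$ equals minus its own mean, so it vanishes. What remains is $x\cdot\zeta(x')+x'\cdot\zeta(x)=0$. Multiplying by $x'$ and integrating shows that $\zeta(x)=\Omega x$ for a matrix $\Omega$, which is skew by the same identity. Orthogonality to $\nabla(u\circ e^{t\Omega})$ says that $\int u(e^{t\Omega}x)\,d\mu$ is constant in $t$. Hence $\Omega\in\mathfrak g$, so $\zeta\in\mathcal Y$ and $\zeta=0$.

Finally, take $f_m\in\mathcal Y$ with $f_m\to f$, and apply \eqref{eq:modQ} to $f-f_m$. The affine space $\{q\in\mathcal Q:f-q\in\mathcal Y\}$ then contains a sequence tending to zero. It is finite-dimensional, hence closed, and so it contains zero.
\end{proof}

We use the decomposition as follows. Suppose that $f=Hv+\nabla u$, where $u$ and $v$ have $C^2$ norms $\tO(1)$. For any $n$-tuple $\xi$, let $b[\xi]$ be the right side of \eqref{eq:b}, and define $\mathcal R(\xi)$ by
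\begin{equation}\label{eq:key}
\langle f,\xi\rangle_n=\langle v,b[\xi]\rangle_n+\frac1n\sum_i\big(u(x_i+\xi_i)-u(x_i)\big)+\mathcal R(\xi).
\end{equation}
Then $\mathcal R(0)=0$, and on the event \eqref{eq:event},
\begin{equation}\label{eq:rem}
|\mathcal R(\xi)-\mathcal R(\xi')|\lesssim\big(h+\|\xi\|_n+\|\xi'\|_n\big)\|\xi-\xi'\|_n .
\end{equation}
Indeed, the linear part of $\langle v,b[\xi]\rangle_n$ is $\langle H_nv,\xi\rangle_n$, where $H_n$ is $H$ with $\mu_n$ in place of $\mu$. By \eqref{eq:event}, $|H_nv-Hv|\lesssim h$ uniformly. The quadratic part and the Taylor remainder of $u$ are bounded by the Cauchy-Schwarz inequality.

\subsection{The sample breaks the symmetry}

We need two statements about the cloud $y$. The first says that a few averages over the cloud distinguish the elements of $G$. We write $\nu_n(\varphi)=\int\varphi\,d\nu_n$.

\begin{prop}\label{prop:embed}
There is a deterministic family of $\tO(1)$ pairs $(u,v)$, with $v$ admissible, $Hv+\nabla u=0$ on $S$, and $C^2$ norms $\tO(1)$, such that with high probability
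\[
h\|g-g'\|\lesssim h^2+\max_u|\nu_n(u\circ g-u\circ g')|\qquad\text{for all }g,g'\in G.
\]
\end{prop}

\begin{proof}
Fix $\ell$ linearly independent interior points of $S$. Put $\omega=(\log n)^{-2}$ and $J=\lceil\log^2n\rceil$. Within distance $o(1)$ of each of these points, choose $J$ centers on $S$ at mutual distances at least $10\omega$. Let $U$ be the part of $S$ within $\omega$ of one center. In $U$ place $\dim\mathcal Q+1$ disjoint smooth bumps of height one and radius $c\omega$. Some linear combination $u_0$ of them, with largest absolute coefficient one, satisfies $Kv=0$ for $v=-B\nabla_Su_0$. The field $Mv+\nabla_Su_0$ is normal, so $u_0$ extends to a function $u$ with $Hv+\nabla u=0$. The $C^2$ norms of $u$ and $v$ are $\tO(1)$, and $\|u\|_{L^2(\mu)}\ge c\omega$.

Fix $g\ne g'$, and put $t=\|g-g'\|$ and $\gamma=g'g^{-1}$. The largest rotation angle of $\gamma$ lies in $[ct,\pi]$. A multiple of it by some integer $m\le C/t$ therefore lies in $[\pi/2,\pi]$, and $\gamma^m$ moves one of the $\ell$ chosen points by at least $c$. For the $J$ functions $u$ near that point, $u$ and $u\circ\gamma^m$ have disjoint supports on $S$. By telescoping, $\varphi_u=u\circ g-u\circ g'$ satisfies
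\[
\|\varphi_u\|_{L^2}=\|u-u\circ\gamma\|_{L^2}\ge\|u\|_{L^2}/m\gtrsim t .
\]
Also $\|\varphi_u\|_\infty\lesssim t$ and $\int\varphi_u\,d\mu=0$. On $S$, the function $\varphi_u$ vanishes outside $T_u=g^{-1}U\cup g'^{-1}U$. Each of these $J$ sets meets at most two others, so we can select at least $J/3$ disjoint ones.

Condition on which selected set, if any, contains each $y_j$. Except with superpolynomially small probability, each selected $T_u$ contains at least $n\mu(T_u)/2$ points. The sums $n\nu_n(\varphi_u)$ are then independent, with mean zero, variance $\gtrsim nt^2$, and independent summands of size $\tO(t)$. By the Berry-Esseen theorem, each exceeds its standard deviation in absolute value with probability at least $1/4$. Hence $\max_u|\nu_n(\varphi_u)|\gtrsim ht$, except with a further probability $(3/4)^{J/3}$.

A union bound covers all pairs in an $h^2$-net of $G$. Passing from the net to $G$ costs $\tO(h^2)$.
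\end{proof}

The second statement says that a permutation of the cloud cannot imitate a small smooth displacement. Let $\mathcal V=\{Bq:q\in\mathcal Q\}$. This space is finite-dimensional. It is invariant under $\psi\mapsto g^{-1}\psi(g\,\cdot)$ for $g\in G$, since $B(gx)=gB(x)g^T$.

\begin{prop}\label{prop:rigid}
Fix $C_1$. With high probability, for every $\psi\in\mathcal V$ with $\|\psi\|_\infty\le h(\log n)^{C_1}$ and every permutation $\sigma$,
\[
\frac1n\sum_j|y_{\sigma(j)}-y_j-\psi(y_j)|^2\ge c\min(h,\|\psi\|_\infty)^2 .
\]
\end{prop}

\begin{proof}
The Lipschitz constant of $\psi\in\mathcal V$ is at most $C\|\psi\|_\infty$. So $|\psi|\ge\|\psi\|_\infty/2$ on a ball of fixed radius in $S$. By \eqref{eq:event}, this ball contains at least $c_1n$ points $y_j$.

For fixed $\psi$ and $\theta\in(0,1)$, count the ordered pairs $j\ne j'$ with $|y_{j'}-y_j-\psi(y_j)|\le2\theta h$. The map $y\mapsto y+\psi(y)$ distorts distances by at most a factor two. Hence, given either of its points, a pair is counted with probability at most $C\theta^2/n$. The count has mean at most $C\theta^2n$ and variance at most $Cn$. For a small constant $\theta$, it is at most $c_1n/2$ except with probability $C/n$.

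The fields in question have a $\theta h$-net of size $\tO(1)$. So with high probability, for every $\psi$, at least $c_1n/2$ points $y_j$ of its ball have no other sample point within $\theta h$ of $y_j+\psi(y_j)$. Such an index contributes at least $\theta^2h^2$ if $\sigma(j)\ne j$, and at least $\|\psi\|_\infty^2/4$ if $\sigma(j)=j$.
\end{proof}

\subsection{Covering the nearly optimal assignments}

\begin{prop}\label{prop:cover}
With high probability, $\Cov(s)\lesssim\max(s,h)^{-k}$ for all $s\in[n^{-5},1]$, and $\pi^*$ is the only permutation with $\Delta\le n^{-8}$.
\end{prop}

\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_\ell$ be the standard basis. By Proposition~\ref{prop:decomp}, there are $\Omega_{\alpha\beta}\in\mathfrak g$ such that each field
\[
f_{\alpha\beta}(x)=(x\cdot\mathbf e_\alpha)\mathbf e_\beta-\Omega_{\alpha\beta}x
\]
has the form $Hv+\nabla u$. For every $n$-tuple $\xi$,
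\begin{equation}\label{eq:entries}
\Big(\frac1n\sum_ix_i\xi_i^T\Big)_{\alpha\beta}=\langle f_{\alpha\beta},\xi\rangle_n+\langle\Omega_{\alpha\beta}x,\xi\rangle_n .
\end{equation}
Apply Proposition~\ref{prop:move} to these fields $v$ and to those of Proposition~\ref{prop:embed}. We work on the event where \eqref{eq:event} and Propositions~\ref{prop:move}, \ref{prop:embed} and \ref{prop:rigid} hold, the last with $C_1$ large enough. Let $\Delta(\pi)\le s^2$, and write $g^*=g_{\pi^*}$ and $\xi^*=\xi^{\pi^*}$.

\emph{The range $s\ge h$.} By Proposition~\ref{prop:coarse}(b), $W_\pi$ is within $\tO(s)$ of the compact $k$-dimensional manifold $\Sigma G$. Hence $\Cov(s)\lesssim s^{-k}$.

\emph{The range $h^2\le s\le h$.} Here $\|\xi^\pi\|_n\lesssim h$, so $\mathcal R(\xi^\pi)=\tO(h^2)$. For each of our triples $(f,u,v)$, equation \eqref{eq:key} and Proposition~\ref{prop:move} give
\begin{equation}\label{eq:meso}
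\langle f,\xi^\pi\rangle_n=\big[\langle v,b(\pi^*)\rangle_n-\mu_n(u)\big]+\nu_n(u\circ g_\pi)+\tO(s).
\end{equation}
The bracket does not depend on $\pi$. For the pairs of Proposition~\ref{prop:embed} the left side is zero. Comparing $\pi$ with $\pi^*$, we get
\begin{equation}\label{eq:gclose}
\|g_\pi-g^*\|\lesssim s/h .
\end{equation}
Now take $f=f_{\alpha\beta}$ in \eqref{eq:meso}, and use \eqref{eq:first}, \eqref{eq:W} and \eqref{eq:entries}. This gives $W_\pi=\Psi(g_\pi)+\tO(s)$, where $\Psi$ is a $C$-Lipschitz map on $G$ that does not depend on $\pi$. The part of $G$ allowed by \eqref{eq:gclose} is covered by $\tO(h^{-k})$ balls of radius $s$. Hence $\Cov(s)\lesssim h^{-k}$.

\emph{The range $s\le h^2$.} Put
\[
\xi=g^*y_\pi-x,\qquad\eta=\xi-\xi^*=g^*(y_\pi-y_{\pi^*}).
\]
The bound \eqref{eq:gclose} at scale $h^2$ gives $\|g_\pi-g^*\|\lesssim h$. By Proposition~\ref{prop:coarse}, both $\xi$ and $\xi^*$ have norm $\tO(h)$ and entries $O(n^{-1/10})$. We claim that
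\begin{equation}\label{eq:eta}
\|\eta\|_n\lesssim s/h .
\end{equation}

Subtracting two instances of \eqref{eq:b}, and using \eqref{eq:event}, we find
\[
\|b(\pi)-b(\pi^*)-M\eta+q\|_n\lesssim n^{-1/10}\|\eta\|_n,\quad
q(x)=\frac1n\sum_j(x-x_j)(x-x_j)^T\eta_j .
\]
The vector $\eta_i$ joins two points of $S$ within $O(n^{-1/10})$ of $x_i$. Its normal component at $x_i$ is therefore $O(n^{-1/10}|\eta_i|)$. Put $\psi=Bq\in\mathcal V$. Multiplying by $B$ and using the second bound of Proposition~\ref{prop:move}, we obtain
\[
\|\eta-\psi\|_n\lesssim s/h+n^{-1/10}\|\eta\|_n .
\]
The supremum norm and Lipschitz constant of $\psi$ are at most $C\|\eta\|_n\lesssim h$. So we may evaluate $\psi$ at $z_i=g^*y_{\pi^*(i)}$ in place of $x_i$, with an error $\tO(h\|\eta\|_n)$. Proposition~\ref{prop:rigid}, applied to $(g^*)^{-1}\psi(g^*\,\cdot)$ and $\sigma=\pi\circ(\pi^*)^{-1}$, gives $\|\psi\|_\infty\lesssim\|\eta-\psi(z)\|_n$. Consequently
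\[
\|\eta\|_n\le\|\eta-\psi(z)\|_n+\|\psi\|_\infty\lesssim s/h+n^{-1/10}\|\eta\|_n .
\]
The last term can be absorbed, which proves \eqref{eq:eta}.

Next subtract the two instances of \eqref{eq:key} for $\xi$ and $\xi^*$. The sums involving $u$ cancel exactly, since both run over the cloud $g^*y$. By Proposition~\ref{prop:move}, \eqref{eq:rem} and \eqref{eq:eta},
\[
|\langle f_{\alpha\beta},\eta\rangle_n|\lesssim s+h\|\eta\|_n\lesssim s .
\]
By \eqref{eq:W} and \eqref{eq:entries}, the matrix $(W_\pi-W^*)g^{*T}$ is then within $\tO(s)$ of $(\langle\Omega_{\alpha\beta}x,\eta\rangle_n)_{\alpha\beta}$. The latter depends linearly on the functional $\Omega\mapsto\langle\Omega x,\eta\rangle_n$ on $\mathfrak g$. It therefore lies in a fixed subspace of dimension at most $k$, and its norm is $\tO(s/h)$. Again $\Cov(s)\lesssim h^{-k}$.

Finally, for $s=n^{-4}$ the bound \eqref{eq:eta} gives $\max_i|\eta_i|\lesssim n^{-3}$. With high probability the points $y_j$ are at mutual distances at least $n^{-2}$, and then $\pi=\pi^*$.
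\end{proof}

\subsection{Proof of the iteration count for Algorithm~\ref{alg}}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\mu$ be as in Section~\ref{sec:model}, with a symmetry group of dimension $k$, and draw two independent samples of $n$ points from $\mu$. With probability tending to one, for all $\epsilon\in[0,1]$,
\[
c\,\min\Big(\frac n{\log^2n},\frac1\epsilon\Big)^{k/2}\le N(\epsilon)\le(\log n)^C\min\Big(n,\frac1\epsilon\Big)^{k/2},
\]
where $1/0=\infty$ and $c,C>0$ depend only on $\mu$. The bounds remain valid if each cloud is moved by an arbitrary isometry.
\end{thm}

\begin{proof}
For the upper bound, let $s_0$ be the largest power of two not exceeding $\max(\sqrt\epsilon,n^{-4})$, and combine Propositions~\ref{prop:packing} and~\ref{prop:cover}.

For the lower bound we may assume $k\ge1$. Give $\Orb=\Sigma G$ the image of the Haar probability measure, so that a ball of radius $t$ has measure at most $Ct^k$. Put $r=C_0\max(\sqrt\epsilon,r_n)$, with $C_0\ge1$ so large that Proposition~\ref{prop:coarse}(a) provides, for each $Q\in\Orb$, a point
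\begin{equation}\label{eq:pQ}
p_Q=(W_Q,w_Q)\in\F,\qquad\|W_Q-Q\|\le r,\qquad-r^2\le e(p_Q)\le0 .
\end{equation}
We must show that $N(\epsilon)\ge cr^{-k}$, and we may assume that $r$ is below any given constant.

Let $d(A)=\operatorname{dist}(A,\Orb)$. By \eqref{eq:pQ} and Proposition~\ref{prop:coarse}(b),
\[
\rho(A)\le d(A)+2r,\qquad d(A)\le C(\rho(A)+r).
\]
Let $\Lambda$ be a large constant. For $t\ge\Lambda r$, the matrices $A_j$ with $t\le d(A_j)<2t$ are $ct$-separated by \eqref{eq:sep}. There are thus at most $Ct^{-k}$ of them.

Let $Q_A$ be a nearest point to $A$ in $\Orb$. The matrix $A-Q_A$ is normal to $\Orb$ at $Q_A$, and for $Q\in\Orb$ the normal component of $Q-Q_A$ is at most $C\|Q-Q_A\|^2$. Hence there is a constant $t_0>0$ such that
\begin{equation}\label{eq:reach}
\|Q-A\|^2\ge d(A)^2+\tfrac12\|Q-Q_A\|^2\qquad\text{if }d(A)\le t_0 .
\end{equation}

Let $P'$ be defined by the bounding box and the cuts with $d(A_j)>t_0$. It has at most $C$ constraints, and hence at most $C$ extreme points. Discard each $Q$ within $3r$ of the matrix part of an extreme point of $P'$. This removes measure at most $Cr^k$.

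For a remaining $Q$, apply Proposition~\ref{prop:balls}(b) to $p_Q\in P'$. Along the resulting segment, $e$ goes from at most zero to at least $3r^2$. So there is a point $(W,w)\in P'$ with $e(W,w)=2r^2$, and it satisfies $\|W-Q\|\le3r$. On the final polytope we have $e\le\epsilon<2r^2$. This point must therefore violate a cut with $d(A_j)\le t_0$, which means that $\|W-A_j\|^2<\rho(A_j)^2+2r^2$. It follows that $\|Q-A_j\|\le d(A_j)+7r$, and by \eqref{eq:reach},
\[
\|Q-Q_{A_j}\|^2\le Cr\big(d(A_j)+r\big).
\]
These balls cover all remaining $Q$. Adding their measures gives
\begin{align*}
1-Cr^k&\le\sum_{t=\Lambda r,2\Lambda r,4\Lambda r,\dots}Ct^{-k}(rt)^{k/2}+CN(\epsilon)(\Lambda r^2)^{k/2}\\
&\le C\Lambda^{-k/2}+C\Lambda^{k/2}N(\epsilon)r^k,
\end{align*}
with $C$ independent of $\Lambda$. Choosing $\Lambda$ large proves the lower bound.

Finally, isometries of the clouds preserve $\Delta$ and change all $W_\pi$ by one common isometry of the matrix space. The proofs use only two properties of $P_1\supset\F$: it is a polytope with a bounded number of constraints, and its matrix part has bounded diameter. Both hold for the new bounding box.
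\end{proof}

\subsection{Considerations on other choices of cuts}

Tighter cuts are proposed in \cite{rkk} as a way to speed up the method. There are limits to what they can achieve. Call a polytope $P\supset\F$ an \emph{$\epsilon$-certificate} if $\Phi\ge E^*-\epsilon$ on $P$.

\begin{prop}\label{prop:any}
Assume \eqref{eq:event}, and let $r=C_0\max(\sqrt\epsilon,r_n)$ as above. Every $\epsilon$-certificate has at least $cr^{-k}$ extreme points. If $\ell=2$ and $k=1$, every $\epsilon$-certificate needs at least $c/r$ linear constraints.
\end{prop}

\begin{proof}
By \eqref{eq:pQ} and Proposition~\ref{prop:balls}(b), each $Q\in\Orb$ is within $3r$ of the matrix part of an extreme point. This proves the first claim.

For the second, $G$ contains $SO(2)$, and we may assume that $r$ is small. Centering the clouds is an affine change of $(W,w)$ that preserves the objective, so let $\bar x=\bar y=0$. For $g\in SO(2)$, take $\pi$ with $\|gy_\pi-x\|_n\le Cr$, and let $R\in SO(2)$ minimize $\|Ry_\pi-x\|_n$. Then $\|R-g\|\le Cr$, and $W_\pi R^T$ is symmetric. Apply the identities
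\begin{align*}
xz^T+zx^T&=xx^T+zz^T-(x-z)(x-z)^T,\\
2|x|^2|z|^2&=|x|^4+|z|^4-(|x|^2-|z|^2)^2
\end{align*}
to the pairs $(x_i,Ry_{\pi(i)})$. With $\Sigma_y=\frac1n\sum_jy_jy_j^T$, they show that $(W_\pi,w_\pi)$ is within $Cr^2$ of
\[
\big(\tfrac12(\Sigma_xR+R\Sigma_y),\ \bar w\big),\qquad\bar w=\frac1{4n}\sum_i\big(|x_i|^4+|y_i|^4\big).
\]
As $R$ ranges over $SO(2)$, these points form an ellipse centered at $(0,\bar w)$. The rotations obtained above are $Cr$-dense. By interpolation along chords, every point of the ellipse is within $Cr^2$ of $\F$ and has $|e|\le Cr^2$. At the center we then have $e\le-c$.

The polytope $\F$ contains a ball of radius $c$. To see this, let $\alpha_i$ and $\alpha_j'$ be $|x_i|^2$ and $|y_j|^2$ minus their averages. For small $(Z,\beta)$ the matrix with entries $\frac1n(1+x_i^TZy_j+\beta\alpha_i\alpha_j')$ is doubly stochastic. Its image in $\F$ is affine in $(Z,\beta)$. By rotational symmetry, the linear part tends to the invertible map
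\[
(Z,\beta)\mapsto\big(\Sigma Z\Sigma,\ \tfrac12\beta\operatorname{Var}_\mu(|x|^2)^2\big).
\]

Shrinking towards the center of this ball by a factor $1-Cr^2$ moves the ellipse into $\F$. We still have $e\ge-Cr^2$ on it and $e\le-c$ at its center. A certificate with $m$ constraints meets the plane of the ellipse in a polygon with at most $m$ sides. This polygon contains the ellipse, and hence a point of the ellipse dilated about its center by $1/\cos(\pi/m)$. By convexity, $e\ge c/m^2-Cr^2$ at that point. Since $e\le\epsilon\le r^2$ on the certificate, $m\ge c/r$.
\end{proof}

\section{Application to symmetrical shapes}\label{sec:examples}

Table~\ref{tab} lists the cost of the exact solution for some uniform distributions. When $k=0$, the relaxed problems have $\tO(1)$ constraints and can be solved by enumerating their extreme points. The whole computation then takes $\tO(n^3)$ arithmetic operations with a cubic assignment solver. This also holds for shapes with isotropic covariance and a finite symmetry group, such as a smoothed icosahedral shell.

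\begin{table}[ht]
\centering
\caption{Iterations for the exact solution, up to powers of $\log n$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Shape & $\ell$ & $k$ & $N(0)$\\
\midrule
Filled noncircular ellipse & 2 & 0 & $1$\\
Disc or annulus & 2 & 1 & $n^{1/2}$\\
Surface of a triaxial ellipsoid & 3 & 0 & $1$\\
Torus of revolution & 3 & 1 & $n^{1/2}$\\
Product of two circles & 4 & 2 & $n$\\
Sphere & 3 & 3 & $n^{3/2}$\\
\bottomrule
\end{tabular}
\end{table}

The disc is the planar test problem $\mathcal U$ of \cite{rkk}, for which the experiments suggest linear convergence. By Theorem~\ref{thm:main}, reaching a gap $\epsilon\ge\log^2n/n$ takes at least $c\epsilon^{-1/2}$ iterations. So there is no linear rate uniform in $n$. After $\tO(n^{1/2})$ iterations the gap is exactly zero, and by Proposition~\ref{prop:any} this count is optimal up to logarithms among all choices of linear cuts.

Since $E^*\lesssim1/n$, the theorem also applies to relative errors. For every shape in our model, certifying the optimal value within a factor two takes as many iterations as the exact solution, up to logarithms.

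\section{Discussion}

For two samples of one surface, each dimension of the symmetry group multiplies the number of iterations by about $\sqrt n$, and finite symmetries do not affect the exponent. The powers of $\log n$ in the upper bound are large and have not been optimized. The constants depend on $\mu$ and deteriorate as a shape approaches one with a continuous symmetry, which is relevant for the nearly round particles studied in \cite{rkk}.

The theorem does not cover samples from two different distributions, Gaussian samples, or solid bodies in $\R^3$. The restriction to surfaces enters through \eqref{eq:akt}. On a surface, the spacing of the points and the fluctuation of their averages are both about $n^{-1/2}$, and this is why the last two ranges in the proof of Proposition~\ref{prop:cover} meet. For solid bodies the two scales differ, and we do not know the exponent.

\end{document}
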